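# Ensemble Kalman Filters with an Unbiased Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters estimate the likelihood of a state-space model without bias. Ensemble Kalman filters (EnKFs) scale better with dimension and can be auto-differentiated, but their likelihood estimate is biased even for linear dynamics. We show that this bias can be removed exactly, at finite ensemble size. The modified filter regards its ensemble as the affine image of a sphere and assimilates each observation by slicing that sphere. Its likelihood estimate is unbiased for arbitrary nonlinear dynamics with nondegenerate Gaussian noise. A smooth version gives an evidence lower bound with unbiased autodiff gradients. For every linear-Gaussian model, the mean relative error over $T$ steps with $N\ge 9Tr^2$ members is at most $4r\sqrt{T/N}$, where $r$ is an effective dimension. No stability or observability assumption is needed, and no simulation-based estimator, biased or not, satisfies a uniform bound of smaller order.

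## 1 Introduction

Learning a dynamical model from noisy observations $y_{1:T}$ typically requires an estimate of the likelihood $Z(\theta)=p_\theta(y_{1:T})$. Chen, Sanz-Alonso and Willett [4] estimate $\mathcal L=\log Z$ by a quantity $\mathcal L_{\rm EnKF}$ computed with an EnKF, and maximize it by automatic differentiation. For linear-Gaussian models, they prove that $\mathcal L_{\rm EnKF}$ and its gradient converge at rate $N^{-1/2}$, with constants that depend on the model, the data and $T$.

Their experiments favor the EnKF over particle filters (PFs). However, as their Appendix D recalls, the PF likelihood estimate is unbiased for every $N$. Its logarithm therefore defines an evidence lower bound (ELBO) [20], and Markov chain Monte Carlo based on it targets the exact posterior [2]. The EnKF estimate has none of these properties. We ask whether this loss is unavoidable once resampling is replaced by Kalman updates, and show that it is not.

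The construction starts from a simple observation. If $z^1,\dots,z^N$ are independent draws from a Gaussian, then $\sum_i u_iz^i$ has the same distribution whenever $\sum_i u_i=\sum_i u_i^2=1$. An ensemble thus carries a whole sphere of exact samples. Those whose simulated observation equals $y_t$ form a smaller sphere, which is again the sphere of an ensemble. This new ensemble is centered at the Kalman update of the mean and has $d_y$ fewer members, where $d_y$ is the observation dimension.

### 1.1 Contributions

- We construct an EnKF whose likelihood estimate is exactly unbiased for nonlinear dynamics, in any state dimension $d_x$, when $N\ge Td_y+2$ (Theorem 4.1).
- We obtain from it an ELBO whose autodiff gradient is unbiased (Theorem 4.2).
- For linear-Gaussian models, we bound the relative error with explicit universal constants (Theorem 4.3) and prove a matching lower bound (Theorem 4.4).
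- We give an exact move that adds a member to an ensemble. With it, any fixed $N\ge d_x+d_y+2$ gives an unbiased estimate for all $T$ (Theorem 4.5).

### 1.2 Related Work

Katzfuss, Stroud and Wikle [16] and Drovandi et al. [9] note that the bias of the EnKF likelihood rules out exact pseudo-marginal inference. The paper [9] replaces each Gaussian factor by the unbiased density estimator of Ghurye and Olkin [13]; see also [12, 25]. That estimator requires an independent Gaussian sample. After one analysis step the ensemble is no longer such a sample, and the factors are dependent, so unbiasedness of their product does not follow. The variational objective of [15] is approximately unbiased in general. Its exactness in the Gaussian case is argued from exactness of the EnKF update, which is a large-ensemble property.

We use the same factors as [9] and change the analysis step. Deriving the Ghurye–Olkin estimator by averaging over rotations goes back to Eaton and Morris [11]. Kepert [17] observed that using sampled observation errors in the gain reduces the rank of the ensemble. Our filter accounts exactly for these lost degrees of freedom.

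There are other routes to unbiasedness. PFs, including marginal versions that admit unbiased gradients [19] and versions with EnKF proposals [18, 21], use importance weights, which tend to degenerate in high dimensions [24]. Importance sampling from a linearized model [10] requires a full Kalman smoother. One can also apply [13] to $N$ unconditioned simulations of the whole vector $y_{1:T}$, as in synthetic likelihood [22]. This is unbiased for linear models, but the delta method gives a relative variance of about $(Td_y)^2/(2N)$, which is quadratic in $T$.

Error bounds explicit in time are available for the log-likelihood of the continuous-time EnKF [6]. Time-uniform bounds for the mean and covariance in discrete time appear in [5, 8]. These results make stability or detectability assumptions and have model-dependent constants. Recent extensions of [4] learn the inflation and other filter parameters [1, 23]. Our effective dimension is a variant of the degrees of freedom for signal (see [14]), and our telescoping argument adapts a standard device from the analysis of PFs [7].

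### Outline

Section 2 describes the model and Section 3 the filter. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the appendices.

### Notation

We write $k=d_y$. Euclidean and Frobenius norms are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|$. The unit sphere of $\mathbb R^n$ is $\mathbb S_n$, with uniform distribution $\sigma_n$. For $d<n$, the first $d$ coordinates of $v\sim\sigma_n$ have density
$$f_{n,d}(c)=\frac{\Gamma(n/2)}{\pi^{d/2}\,\Gamma((n-d)/2)}\,(1-|c|^2)^{(n-d-2)/2}\,\mathbf 1_{|c|<1}.$$
If $c\sim f_{n,d}$ and $v'\sim\sigma_{n-d}$ are independent, then
$$\big(c,\sqrt{1-|c|^2}\,v'\big)\sim\sigma_n,\qquad |c|^2\sim{\rm Beta}\big(\tfrac d2,\tfrac{n-d}2\big).\tag{1.1}$$

## 2 Problem Formulation

### 2.1 Setting

Let $x_0\sim p_0$ be Gaussian and, for $1\le t\le T$, let
$$x_t=F(x_{t-1})+\xi_t,\quad \xi_t\sim\mathcal N(0,Q),\qquad y_t=Hx_t+\eta_t,\quad\eta_t\sim\mathcal N(0,R).\tag{2.1}$$
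The initial state and the noises are independent, $F$ is measurable, and $R\succ0$. We assume that $F$ is affine or that $Q\succ0$. All of $F,Q,H,R$ may depend on $t$, which we omit from the notation.

### 2.2 The Standard Estimate Is Not a Lower Bound

The estimate in [4] is
$$\mathcal L_{\rm EnKF}=\sum_{t=1}^T\log\mathcal N(y_t;H\hat m_t,H\hat C_tH^\top+R),$$
where $\hat m_t,\hat C_t$ are the forecast sample moments. Take $T=1$, $F=0$, $Q=H=R=I_d$ and $y_1=0$. Then $\hat C_1$ has rank at most $N-1$ and expected trace $d$, and $\mathbb E|\hat m_1|^2=d/N$. By Jensen's inequality,
$$2(\mathbb E\mathcal L_{\rm EnKF}-\mathcal L)\ge d\log2-(N-1)\log\Big(1+\frac d{N-1}\Big)-\frac dN .$$
For every $N\ge2$, the right side tends to $+\infty$ with $d$.

## 3 An Ensemble Kalman Filter on Spheres

### 3.1 Ensembles as Affine Maps

Let $M=n+1$. Fix $V_n\in\mathbb R^{M\times n}$ with orthonormal columns that are orthogonal to the all-ones vector $\mathbf 1$. For an ensemble $z^{1:M}$ and $v\in\mathbb R^n$, define
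$$u(v)=\frac{\mathbf 1}M+\sqrt{\frac nM}\,V_nv,\qquad z(v)=\sum_{i=1}^Mu_i(v)z^i .$$
This identifies ensembles of size $n+1$ with affine maps on $\mathbb R^n$. The ensemble mean is $z(0)$. The members are the values of the map at the vertices of a regular simplex inscribed in $\mathbb S_n$.

Suppose the members are i.i.d. $\mathcal N(\mu,\Sigma)$. Then $z(0)\sim\mathcal N(\mu,\Sigma/M)$, and the linear part is independent of $z(0)$, with i.i.d. $\mathcal N(0,n\Sigma/M)$ columns. In particular,
$$z(v)\sim\mathcal N(\mu,\Sigma)\quad\text{for every }v\in\mathbb S_n.\tag{3.1}$$

### 3.2 Main Algorithm

Let $N\ge Tk+2$, $N_t=N-(t-1)k$ and $n_t=N_t-1$.

**Algorithm 3.1.** Draw $x_0^{1:N}$ i.i.d. from $p_0$. Perform steps 1–3 for $t=1,\dots,T$, and then step 4.

1. *Forecast.* For $i\le N_t$, set $\hat x_t^i=F(x_{t-1}^i)+\xi_t^i$ and $\hat y_t^i=H\hat x_t^i+\eta_t^i$, with fresh noises distributed as in (2.1).

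2. *Likelihood factor.* Write $\hat y_t(v)=\bar y_t+Y_tv$. Use Householder reflections to factor $Y_t=[L_t\ \ 0]\,U_t^\top$, with $L_t\in\mathbb R^{k\times k}$ lower triangular and $U_t$ orthogonal. Set
$$c_t=L_t^{-1}(y_t-\bar y_t),\qquad w_t=f_{n_t,k}(c_t)/|\det L_t| .$$
If $|c_t|\ge1$, stop and return $\widehat Z=0$.

3. *Analysis.* Define the new ensemble, of size $N_t-k$, by
$$x_t(v)=\hat x_t(\iota_t(v)),\qquad \iota_t(v)=U_t\big(c_t,\sqrt{1-|c_t|^2}\,v\big).$$

4. *Backward pass.* Draw $v_T\sim\sigma_{n_{T+1}}$. Set $v_{t-1}=\iota_t(v_t)$ and $x_t^*=x_t(v_t)$, and let
$$\delta_t=F(x_{t-1}^*)-\sum_iu_i(v_{t-1})F(x_{t-1}^i),\qquad \rho_t=\exp\Big(\delta_t^\top Q^{-1}\xi_t(v_{t-1})-\tfrac12\delta_t^\top Q^{-1}\delta_t\Big).$$

Return $\widehat Z=\prod_{t=1}^Tw_t\rho_t$ and the path $x^*_{0:T}$.

The map $\iota_t$ parameterizes the slice $\{v\in\mathbb S_{n_t}:\hat y_t(v)=y_t\}$. Writing $\hat x_t(v)=\hat m_t+\hat X_tv$, the analysis mean is
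$$\hat m_t+\hat X_tY_t^\top(Y_tY_t^\top)^{-1}(y_t-\bar y_t).$$
This is the Kalman update based on the sample covariance of the pairs $(\hat x_t^i,\hat y_t^i)$. The factor $w_t$ is the Ghurye–Olkin estimator. Steps 2 and 3 can be implemented in $O(Nk(d_x+k))$ operations.

Step 4 costs one more evaluation of $F$ per time step. If $F$ is affine, then $\delta_t=0$ and we set $\rho_t=1$. In that case $\widehat Z$ is computed online from simulator outputs alone.

### 3.3 A Positive Version

Gradient ascent requires a finite $\log\widehat Z$. Fix a smooth bijection $\psi_0:[0,\infty)\to[0,1)$ with $\psi_0'>0$, such that $\psi_0(s)=s$ for $s\le\frac12$ and $\psi_0(s)=1-1/s$ for $s\ge3$. Let $\psi(c)=\psi_0(|c|)\,c/|c|$.

The positive version uses $\psi(c_t)$ in place of $c_t$ in both $w_t$ and $\iota_t$, and never stops early. It also multiplies $w_t$ by
$$\det D\psi(c_t)\,\frac{\mathcal N(\bar\eta_t^+;0,R/N_t)}{\mathcal N(\bar\eta_t;0,R/N_t)},\qquad \bar\eta_t^+=\bar\eta_t+L_t\big(c_t-\psi(c_t)\big),\tag{3.2}$$
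where $\bar\eta_t$ is the mean of the $\eta_t^i$. We denote its output by $\widehat Z^+$. The two versions coincide whenever all $|c_t|\le\frac12$.

## 4 Main Results

### 4.1 Unbiasedness and Gradients: Nonlinear Setting

**Theorem 4.1.** *Let $N\ge Tk+2$. For every $y_{1:T}$ and every measurable $h\ge0$, both versions of the algorithm satisfy*
$$\mathbb E\big[\widehat Z\,h(x^*_{0:T})\big]=Z\cdot\mathbb E\big[h(x_{0:T})\mid y_{1:T}\big].$$
*In particular, $\mathbb E\widehat Z=\mathbb E\widehat Z^+=Z$.*

Thus the filter can replace a PF in the particle marginal Metropolis–Hastings algorithm of [2] without changing its target. The proof is in Appendix A.

As in [4], now let $F$ and $Q$ depend on $\theta\in\mathbb R^{d_\theta}$, with $p_0,H,R$ fixed. Generate each $\xi_t^i$ as $Q_\theta^{1/2}$ times a standard Gaussian vector.

**Theorem 4.2.** *Suppose that $(\theta,x)\mapsto F_\theta(x)$ and $\theta\mapsto Q_\theta\succ0$ are $C^1$. Suppose also that $F_\theta$ and its first derivatives grow at most polynomially in $x$, locally uniformly in $\theta$. Let $N\ge Tk+8$. Then, for every $y_{1:T}$, the function $\mathcal E(\theta)=\mathbb E\log\widehat Z^+(\theta)$ is finite and $C^1$, and*
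$$\mathcal E(\theta)\le\mathcal L(\theta),\qquad\nabla\mathcal E(\theta)=\mathbb E\,\nabla_\theta\log\widehat Z^+(\theta).$$

Auto-differentiating $\log\widehat Z^+$ therefore gives unbiased stochastic gradients of a true lower bound. The proof is in Appendix B.

### 4.2 Finite Sample Accuracy: Linear Setting

Let $F$ be affine, and let $C_t={\rm Cov}(x_t\mid y_{1:t})$. Write $y_{t+1:T}=O_tx_t+\zeta_t$, where $\zeta_t$ is Gaussian, is independent of $(x_t,y_{1:t})$, and has covariance $W_t\succ0$. Let $\lambda_{t,i}$ be the eigenvalues of $W_t^{-1/2}O_tC_tO_t^\top W_t^{-1/2}$, and define
$$r_t=k+\sum_i\min(1,\lambda_{t,i}),\qquad r^2=\frac1T\sum_{t=1}^Tr_t^2 ,$$
with $r_T=k$. The sum over $i$ counts the directions of $x_t$ about which future data are still informative.

We always have $r_t\le d_y+d_x$. For a time-invariant model with linear part $A$, the inequality $W_t\succeq I\otimes R$ also gives
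$$r_t\le d_y\Big(1+\|R^{-1/2}H\|^2\,\|C_t\|\sum_{s=1}^{T-t}\|A^s\|^2\Big),$$
which does not involve $d_x$.

In this subsection and the next, expectations in error bounds are over both the algorithm and data drawn from the model. Set $\mathcal I=\mathbb E[(\widehat Z/Z)\log(\widehat Z/Z)]$.

**Theorem 4.3.** *For every model (2.1) with affine dynamics and every $N\ge9Tr^2$,*
$$\mathcal I\le\frac{7Tr^2}N,\qquad\mathbb E\Big|\frac{\widehat Z}Z-1\Big|\le4r\sqrt{\frac TN},\qquad\mathbb E\Big|\frac{\widehat Z^+}Z-1\Big|\le7r\sqrt{\frac TN}.$$
*Moreover, for a fixed model, $\mathbb E|\log\widehat Z^+-\mathcal L|\to0$ as $N\to\infty$.*

The model may be unstable, unobservable or time-varying, $Q$ may be singular, and $N$ may be far smaller than $d_x$. In the proof, given in Appendix C, unbiasedness takes the place of stability. It identifies $\mathcal I$ with the mutual information between the data and the random numbers used by the filter, under a tilted law. This quantity telescopes, so errors never have to be propagated through the dynamics.

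Unbiasedness costs at most a constant factor in the worst case.

**Theorem 4.4.** *There is a universal $c>0$ with the following property. Let $k$ be even and $N\ge Tk^2$. Let $\check Z$ be any randomized estimator computed from $y_{1:T}$, from $p_0,F,H,R$, and from the outputs of at most $N$ simulations of each of the $T$ transitions. Then there is a model with $d_x=k$, $F=0$, $H=I$ and time-varying $Q$, for which $r=k$ and*
$$\mathbb E\Big|\frac{\check Z}Z-1\Big|\ge c\,r\sqrt{\frac TN}.$$

The proof is in Appendix D.

### 4.3 Fixed Ensemble Size for Long Sequences

Algorithm 3.1 loses $k$ members per step. When the ensemble is larger than the state dimension, they can be restored exactly.

Let $d=d_x<n$, and consider an ensemble $x(v)=m+[S\ \ 0]\,U^\top v$ of size $n+1$, with $S\in\mathbb R^{d\times d}$ and $U$ orthogonal. Draw $z\sim f_{n,d}$ and $e\sim\sigma_{n-d}$ independently. For $v'\in\mathbb S_{n+1}$ with first $d$ coordinates $z'$, set
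$$b=|z|z+\sqrt{1-|z|^2}\,(I-zz^\top)^{1/2}z',\qquad\beta(v')=U\big(b,\sqrt{1-|b|^2}\,e\big).\tag{4.1}$$
Then $x(\beta(v'))=m+Sb$ is affine in $v'$, so it defines an ensemble of size $n+2$. The *fixed-size filter* applies this move $k$ times after each analysis step, so that $N_t=N$. It inserts the corresponding maps $\beta$ in the backward pass.

**Theorem 4.5.** *If $N\ge d_x+k+2$, the fixed-size filter satisfies the identity of Theorem 4.1 for every $T$. If the dynamics are affine and $N\ge4(d_x+k+1)$, then for every $T$,*
$$\frac{\mathcal I}T\le\frac{6r^2+k\,d_x(d_x+2)}N .$$

The proof is in Appendix E.

## 5 Conclusions and Future Directions

A change to the analysis step, together with one backward pass, gives the EnKF an exactly unbiased likelihood. The resulting filter can be auto-differentiated, and on linear models it attains the optimal worst-case accuracy.

Several questions remain. For nonlinear dynamics we prove unbiasedness but no accuracy bound. The factors $\rho_t$ need not tend to one as $N\to\infty$, and they may have large variance, although averages of independent runs are consistent. Our accuracy bounds average over data from the model being evaluated, so they do not cover misspecification. The lower bound uses time-varying models with $r=d_y$, and better bounds may hold on other classes. Finally, the construction does not accommodate covariance tapering, and we have not tested it numerically.

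## Appendix A. Proof of Theorem 4.1

Within one time step we drop the index $t$ and write $M=N_t=n+1$. Let $\eta(v)=\bar\eta+Ev$, so that $\bar y=H\hat m+\bar\eta$ and $Y=H\hat X+E$. The matrix $Y$ has full row rank almost surely and is independent of $\bar\eta$.

**Lemma A.1.** *Fix $y$ and the forecast ensemble $\hat x$. For measurable $g\ge0$ on $\mathbb S_n$, both versions satisfy*
$$\mathbb E\Big[w\int g(\iota(v'))\,\sigma_{n-k}(dv')\Big]=\int\mathcal N(y;H\hat x(v),R)\,g(v)\,\sigma_n(dv),$$
*where the expectation is over $\eta^{1:M}$.*

*Proof.* Let $\gamma$ be the density of $\bar\eta$. Condition on $E$ and change variables from $\bar\eta$ to $c=L^{-1}(y-H\hat m-\bar\eta)$. The Jacobian cancels $|\det L|^{-1}$, and the left side becomes
$$\iint f_{n,k}(c)\,\gamma(y-H\hat m-Lc)\,g\big(U(c,\sqrt{1-|c|^2}\,v')\big)\,\sigma_{n-k}(dv')\,dc .$$
For the positive version, (3.2) and a further change of variables to $\psi(c)$ give the same integral.

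The point $v=U(c,\sqrt{1-|c|^2}\,v')$ is uniform by (1.1), and $Yv=Lc$. The integral therefore equals
$$\int\gamma\big(y-H\hat x(v)-Ev\big)\,g(v)\,\sigma_n(dv).$$
Now average over $E$, using that $\bar\eta+Ev\sim\mathcal N(0,R)$ for each $v\in\mathbb S_n$. ∎

*Proof of Theorem 4.1.* Let $\Gamma_t(h)=\mathbb E[\prod_{s\le t}w_s\rho_s\cdot h(x^*_{0:t})]$, where the backward pass starts from a uniform $v_t$. By (3.1), $\Gamma_0=p_0$.

Since $x_t^*=\hat x_t(v_{t-1})$, the path $x^*_{0:t}$ and the factors $\rho_{1:t}$ depend on $v_t$ and $\eta_t^{1:M}$ only through $v_{t-1}$. By Lemma A.1, we may replace $w_t$ by $\mathcal N(y_t;Hx_t^*,R)$ and take $v_{t-1}$ uniform and independent of everything else.

Condition on $v_{t-1}$ and on the first $t-1$ steps. Then $\delta_t$ is fixed, and
$$x_t^*=F(x^*_{t-1})-\delta_t+\xi_t(v_{t-1}),\qquad\xi_t(v_{t-1})\sim\mathcal N(0,Q).$$
Weighting by $\rho_t$ shifts the mean of $\xi_t(v_{t-1})$ to $\delta_t$. Hence $\Gamma_t(h)=\Gamma_{t-1}(\tilde h)$, where
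$$\tilde h(x_{0:t-1})=\int h(x_{0:t})\,\mathcal N(y_t;Hx_t,R)\,\mathcal N(dx_t;F(x_{t-1}),Q).$$
This is the recursion for the unnormalized smoothing distributions. ∎

## Appendix B. Proof of Theorem 4.2

We first specify the factorization. For $j\le k$, let $a_j\in\mathbb R^{n-j+1}$ be the trailing part of row $j$ of $Y_t$ after $j-1$ reflections. The $j$th reflection is along $a_j+|a_j|e_1$. Let $d_{t,j}$ be the distance from $a_j$ to the line $\mathbb Re_1$. Where $d_{t,j}>0$, the reflection is smooth in $a_j$, with derivative at most $C/d_{t,j}$. Also $|(L_t)_{jj}|=|a_j|\ge d_{t,j}$.

Condition on the randomness that determines $\hat x_t$ and on the first $j-1$ rows of $E_t$. Row $j$ of $E_t$ is then Gaussian, with covariance a fixed positive multiple of $I_n$. This has two consequences.

First, $d_{t,j}(\theta)=0$ only if that row lies in a $j$-dimensional affine subspace depending on $\theta$. Let $\theta$ range over a fixed line. By induction on $(t,j)$, these subspaces sweep out a $C^1$ image of $\mathbb R^{j+1}$, which is a null set. So $\log\widehat Z^+$ is almost surely $C^1$ near every point of the line.

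Second, $d_{t,j}$ is the norm of an isotropic Gaussian vector, with some mean, in dimension $n_t-j\ge7$. The conditional mean of $d_{t,j}^{-6}$ is thus bounded by a constant. With $\Delta_t=\prod_j(1+1/d_{t,j})$, successive conditioning gives
$$\sup_\theta\mathbb E\prod_t\Delta_t^6<\infty.\tag{B.1}$$

Restrict $\theta$ to a compact set. Let $P$ denote a polynomial in the norm of all the Gaussian draws, which may change from line to line. Since $\iota_t$ maps $\mathbb S_{n_t-k}$ into $\mathbb S_{n_t}$, all members are bounded by $P$. So are $L_t$, $\delta_t$ and $\bar\eta_t^+=y_t-H\hat m_t-L_t\psi(c_t)$. With dots denoting derivatives in $\theta$, Cramer's rule and the chain rule give
$$|L_t^{-1}|\le P\Delta_t,\qquad|\dot U_t|+|\dot L_t|\le P\Delta_t|\dot Y_t|,\qquad|\dot c_t|\le P\Delta_t^3\big(|\dot{\bar y}_t|+|\dot Y_t|\big).$$

The functions $\psi$, $\sqrt{1-|\psi|^2}$, $\log(1-|\psi|^2)$ and $\log\det D\psi$ have bounded gradients. Each forward step therefore multiplies the bound on derivatives by at most $P\Delta_t^3$. In the backward pass, $|\dot v_{t-1}|\le|\dot v_t|+C(|\dot U_t|+|\dot c_t|)$. It follows that
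$$|\log\widehat Z^+|+|\nabla_\theta\log\widehat Z^+|\le P\prod_t\Delta_t^3 .$$
By (B.1) and Hölder's inequality, the right side is bounded in $L^{3/2}$, locally uniformly in $\theta$.

Hence $\mathcal E$ is finite, and $\theta\mapsto\mathbb E\nabla_\theta\log\widehat Z^+$ is continuous by uniform integrability. Integrating along segments and applying Fubini's theorem identifies this function with $\nabla\mathcal E$. Finally, $\mathcal E\le\mathcal L$ by Theorem 4.1 and Jensen's inequality. ∎

## Appendix C. Proof of Theorem 4.3

The first step is to bound how much one round of sampling lowers a log-determinant.

**Lemma C.1.** *Let $M=n+1\ge4p+4$, and let $G\in\mathbb R^{\ell\times n}$ have i.i.d. $\mathcal N(0,1/M)$ entries. Let $\mathsf A,\mathsf B$ be deterministic matrices with $n$ and $\ell$ columns. Split them into their first $p$ rows $\mathsf A_1,\mathsf B_1$ and their remaining rows $\mathsf A_2,\mathsf B_2$. Let $D={\rm diag}(D_1,I)$, with $D_1\succeq0$ of size $p$, and set*
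$$\bar\Sigma=\mathsf A\mathsf A^\top+\mathsf B\mathsf B^\top+D,\qquad\hat\Sigma=(\mathsf A+\mathsf BG)(\mathsf A+\mathsf BG)^\top+D,\qquad\tau=|\mathsf A_2|^2+|\mathsf B_2|^2 .$$
*If $\bar\Sigma\succ0$, then*
$$\log\det\bar\Sigma-\mathbb E\log\det\hat\Sigma\le\frac{4p(p+1)+(2p+1)\tau+\tau^2}M .$$

*Proof.* Pad $\mathsf B$ with zero columns so that $\ell\ge p$. Rotate $\mathbb R^n$ and $\mathbb R^\ell$ so that $\mathsf A_1$ and $\mathsf B_1$ vanish outside their first $p$ columns. Let $\mathsf A_*,\mathsf B_*$ be $\mathsf A_2,\mathsf B_2$ with their first $p$ columns set to zero.

Take independent $\gamma\sim\mathcal N(0,I_n)$, $\zeta\sim\mathcal N(0,D)$ and $g\sim\mathcal N(0,I_\ell/M)$. We compare two Gaussian laws of a vector $(\gamma,e,\zeta)$. Under $\mu_{g,G}$, the pair $(g,G)$ is fixed and $e=g+G\gamma$. Under $\mu$, the vector $e\sim\mathcal N(0,I_\ell)$ is independent of the rest.

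Averaged over $(g,G)$, the second moments of $\mu_{g,G}$ equal those of $\mu$. For a linear statistic, the trace terms in the Gaussian Kullback–Leibler formula therefore cancel on average. Twice the mean divergence is the log-determinant of its covariance under $\mu$, minus the mean log-determinant under $\mu_{g,G}$.

For the statistic $\mathsf A\gamma+\mathsf Be+\zeta$, this is the quantity in the lemma. That statistic is a function of
$$\big(\gamma_{1:p},\ e_{1:p},\ \mathsf A_*\gamma+\mathsf B_*e+\zeta_2\big)$$
and of the independent vector $\zeta_1$. Apply the data-processing inequality, and compute the determinant for this triple by Schur complements. We obtain the upper bound
$$-\mathbb E\log\det(G_\perp G_\perp^\top)+\log\det(I+\Lambda)-\mathbb E\log\det\big(I+X(I-\Pi)X^\top\big).\tag{C.1}$$
Here $G_\perp$ consists of the first $p$ rows and last $n-p$ columns of $G$, and
$$X=\mathsf A_*+\mathsf B_*G,\qquad\Lambda=\mathsf A_*\mathsf A_*^\top+\mathsf B_*\mathsf B_*^\top.$$
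The matrix $\Pi$ projects onto the span of the first $p$ coordinate vectors and the first $p$ rows of $G$. It is independent of $X$.

By Gram–Schmidt, $\det(MG_\perp G_\perp^\top)$ is a product of $p$ chi-square variables, each with at least $n-2p+1$ degrees of freedom. Since $\mathbb E[1/\chi^2_\nu]=1/(\nu-2)$, the first term of (C.1) is at most
$$p\log\frac M{M-2p-2}\le\frac{4p(p+1)}M .$$

We bound the remaining difference in three steps. For $S,S'\succeq0$, we use $\log\det(I+S+S')-\log\det(I+S)\le{\rm Tr}\,S'$.

(i) Passing from $X(I-\Pi)X^\top$ to $XX^\top$ costs at most
$$\mathbb E\,{\rm Tr}(X\Pi X^\top)=\frac p{n-p}|\mathsf A_*|^2+\frac{2p}M|\mathsf B_*|^2\le\frac{2p\tau}M .$$

(ii) On the positive semidefinite cone, the second derivative of $\log\det(I+\cdot)$ in a symmetric direction $S$ is at least $-|S|^2$. Passing from $XX^\top$ to its mean thus costs at most
$$\tfrac12\mathbb E\big|XX^\top-\mathbb EXX^\top\big|^2\le\frac{2|\mathsf A_*|^2|\mathsf B_*|^2+|\mathsf B_*|^4}M\le\frac{\tau^2}M .$$

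(iii) Since $\Lambda-\mathbb EXX^\top=\mathsf B_*\mathsf B_*^\top/M$, passing to $\Lambda$ costs at most $\tau/M$. ∎

*Proof of Theorem 4.3.* Since $1\le k\le r_t$, the assumption gives $N_t\ge\frac89N\ge8r_t^2\ge4r_t+4$.

**Step 1: change of measure.** Let $\omega_t$ collect the noises drawn at step $t$, with the initial ensemble included in $\omega_1$. As a function of $y_t$, the factor $w_t$ is a probability density. So
$$\widetilde{\mathbb P}(d\omega,dy)=\widehat Z\,\mathbb P(d\omega)\,dy$$
is a probability measure. Under it, each step draws a fresh $\omega_t$ and an independent $c_t\sim f_{n_t,k}$, and sets $y_t=\bar y_t+L_tc_t$.

By Theorem 4.1, $y_{1:T}$ has its model law under $\widetilde{\mathbb P}$. This law is Gaussian, with covariance $\Sigma$, say. Write $a=n_t/2$, $b=(n_t-k)/2$, $h=|c_t|^2$ and $\hat S_t=Y_tY_t^\top/n_t$. Then
$$\mathcal I=\widetilde{\mathbb E}\log\frac{\widehat Z}Z=\frac12\widetilde{\mathbb E}\Big[\log\det\Sigma-\sum_t\log\det\hat S_t\Big]+\sum_t\kappa_t,\tag{C.2}$$
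where
$$\kappa_t=\log\frac{\Gamma(a)}{\Gamma(b)}-(a-b)\log a+(a-b)+(b-1)\widetilde{\mathbb E}\log(1-h).$$
All log-determinants here and below are integrable, by the bounds on the members and on $d_{t,j}$ in Appendix B.

**Step 2: telescoping.** Let $\Phi_t(C)=\log\det(O_tCO_t^\top+W_t)$, with $\Phi_T=0$. If $(x_t,y_t)$ has covariance $J$, then the covariance of $(y_t,O_tx_t+\zeta_t)$ has log-determinant
$$\Psi_t(J)=\log\det J_{yy}+\Phi_t(J_{x|y}),$$
where $J_{x|y}$ is the Schur complement.

Let $\hat J_t$ and $P_t$ be the covariances of $(\hat x_t(v),\hat y_t(v))$ and of $x_t(v)$, for $v$ uniform on the relevant sphere. Set $P_0={\rm Cov}(p_0)$. Let $\bar J_t$ be the covariance of $(x_t,y_t)$ after one model step from a state with covariance $P_{t-1}$. Then
$$\Phi_0(P_0)=\log\det\Sigma,\qquad\Psi_t(\bar J_t)=\Phi_{t-1}(P_{t-1}),\qquad P_t=\nu_t\,(\hat J_t)_{x|y},$$
with $\nu_t=(1-h)a/b$. The bracket in (C.2) therefore equals $\sum_t(\mathcal F_t+\mathcal A_t)$, where
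$$\mathcal F_t=\Psi_t(\bar J_t)-\Psi_t(\hat J_t),\qquad\mathcal A_t=\Phi_t\big((\hat J_t)_{x|y}\big)-\Phi_t(P_t).$$

**Step 3: the analysis terms.** The matrix $(\hat J_t)_{x|y}$ has rank at most $2b$. Hence there are $g_i\in[0,1)$, independent of $\nu_t$, such that
$$\mathcal A_t=-\sum_{i\le2b}\log(1-g_i+g_i\nu_t)\le-\sum_{i\le 2b}g_i\log\nu_t .$$
As $\widetilde{\mathbb E}\nu_t=1$, we have $\widetilde{\mathbb E}\log\nu_t\le0$, and so $\frac12\widetilde{\mathbb E}\mathcal A_t\le-b\,\widetilde{\mathbb E}\log\nu_t$.

The function $j(s)=\log\Gamma(s)-s\log s+s$ is decreasing. Thus
$$\kappa_t+\tfrac12\widetilde{\mathbb E}\mathcal A_t\le j(a)-j(b)-\widetilde{\mathbb E}\log(1-h)\le\widetilde{\mathbb E}\frac h{1-h}=\frac k{n_t-k-2}\le\frac{2k}{N_t}.\tag{C.3}$$

**Step 4: the forecast terms.** Let $K_t$ be the exact Kalman gain, so that ${\rm Cov}(x_t-K_ty_t\mid y_{1:t-1})=C_t$. Order the $\lambda_{t,i}$ decreasingly, and let $\Theta$ be an orthogonal matrix whose rows are the corresponding eigenvectors. Let $q$ be the number of eigenvalues above one. Put $p=k+q$ and $s=\sum_{i>q}\lambda_{t,i}$, so that $r_t=p+s$.

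The quantity $\mathcal F_t$ is unchanged by the invertible change of variables from $(y_t,O_tx_t+\zeta_t)$ to
$$\Big(y_t,\ \Theta W_t^{-1/2}O_t(x_t-K_ty_t)+\Theta W_t^{-1/2}\zeta_t\Big).$$
Given $(\omega_{1:t-1},y_{1:t-1})$, the two covariances of this vector have the form in Lemma C.1, with $M=N_t$ and $D_1={\rm diag}(0_k,I_q)$. The matrix $\mathsf A$ comes from the linear part of the previous ensemble, divided by $\sqrt{n_t}$. The matrix $\mathsf BG$ comes from the new noises. For $t=1$ we take $\mathsf A=0$ and count the initial ensemble as noise.

The trace $\tau$ in the lemma is random. It is the total variance, computed from $\bar J_t$, of the vector $z$ formed by the coordinates $i>q$ of $\Theta W_t^{-1/2}O_t(x_t-K_ty_t)$.

To bound it, take $x_{t-1}(v)$ with $v$ uniform (a draw from $p_0$ if $t=1$) and apply a fresh model step. Given $(\omega_{1:t-1},y_{1:t-1})$, the resulting state and observation have covariance $\bar J_t$. Given $y_{1:t-1}$ alone, they have the exact forecast law, by Theorem 4.1. So $z^\circ=z-\widetilde{\mathbb E}[z\mid y_{1:t-1}]$ is a centered Gaussian with covariance ${\rm diag}(\lambda_{t,i})_{i>q}$, and
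$$\tau\le\widetilde{\mathbb E}\big[\,|z^\circ|^2\mid\omega_{1:t-1},y_{1:t-1}\big].$$
By Jensen's inequality, $\widetilde{\mathbb E}\tau\le s$ and $\widetilde{\mathbb E}\tau^2\le\widetilde{\mathbb E}|z^\circ|^4\le s^2+2s$. Lemma C.1 now gives
$$\widetilde{\mathbb E}\mathcal F_t\le\frac{4p(p+1)+(2p+3)s+s^2}{N_t}\le\frac{4r_t(r_t+1)}{N_t}.\tag{C.4}$$

**Step 5: the error bounds.** Combining (C.2)–(C.4),
$$\mathcal I\le\sum_t\frac{2r_t(r_t+1)+2k}{N_t}\le\sum_t\frac{6r_t^2}{N_t}.\tag{C.5}$$
This is at most $7Tr^2/N$. Pinsker's inequality gives $\mathbb E|\widehat Z/Z-1|\le\sqrt{2\mathcal I}\le4r\sqrt{T/N}$.

Now run both versions with the same random numbers. They agree outside the event $\mathcal B$ that some $|c_t|>\frac12$. Given the data they have the same mean, so they also have the same mean on $\mathcal B$. By Markov's inequality and $n_t\ge\frac89N$,
$$\mathbb E\frac{|\widehat Z^+-\widehat Z|}Z\le2\widetilde{\mathbb P}(\mathcal B)\le\sum_t\frac{8k}{n_t}\le\frac{9Tr^2}N\le3r\sqrt{\frac TN}.$$

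**Step 6: convergence of the logarithm.** Fix the model and return to the original law. Step 5 gives $\log\widehat Z^+-\mathcal L\to0$ in probability, so it suffices to prove uniform integrability. Call a quantity *bounded* if each of its $L^p$ norms stays bounded as $N\to\infty$.

The analysis step does not increase the norm of the linear part of the ensemble. Hence $|\hat X_t|/\sqrt N$ and $|L_t|/\sqrt N$ are bounded. The conditional law of $d_{t,j}$ shows that $\sqrt N/d_{t,j}$ is bounded, and therefore so is $\sqrt N|L_t^{-1}|$. The analysis step moves the mean by at most $C|\hat X_t||c_t|$. By induction, the means and $\sqrt Nc_t$ are bounded.

Finally, $f_{n_t,k}(0)\asymp N^{k/2}$, and each of $|\log(1-|\psi(c)|^2)|$, $|\log\det D\psi(c)|$ and $|c-\psi(c)|$ is at most $C|c|^2$. Substituting in step 2 of the algorithm and in (3.2) shows that $\log\widehat Z^+$ is bounded. ∎

## Appendix D. Proof of Theorem 4.4

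We use the Carbery–Wright inequality [3]. There is a universal $C$ such that every nonzero polynomial $q$ of degree at most two in a standard Gaussian vector satisfies
$$\mathbb P\big(|q|\le\alpha(\mathbb Eq^2)^{1/2}\big)\le C\sqrt\alpha\quad\text{for all }\alpha>0.$$

Write $k=2m$. Let $x_t=(a_t,B_ta_t+b_t)$, with independent $a_t,b_t\sim\mathcal N(0,I_m)$. The matrix $B_t\in\mathbb R^{m\times m}$ determines $Q_t$. Give all entries of all $B_t$ independent standard Gaussian priors. Since $F=0$, the inputs to the simulator are irrelevant, and we may give the estimator $N$ independent draws $(a_t^i,B_ta_t^i+b_t^i)$ for each $t$.

First suppose that $y_t=x_t$. Up to an additive constant, the log-likelihood is
$$\mathcal L_0=-\tfrac12\sum_t\big(|a_t|^2+|b_t|^2\big).$$
Given all the estimator's information, Gaussian linear regression shows that the $b_t$ are independent, with laws $\mathcal N(\bar b_t,s_tI_m)$. Here
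$$s_t=\frac{u_t}{1+u_t},\qquad u_t=a_t^\top\Big(I+\sum_ia_t^ia_t^{i\top}\Big)^{-1}a_t .$$
The conditional variance of $\mathcal L_0$ is thus $\sum_t(s_t|\bar b_t|^2+ms_t^2/2)$.

By Cauchy–Schwarz, $u_t\ge|a_t|^2/(1+\chi_t)$, where $\chi_t=\sum_i\langle a_t^i,a_t/|a_t|\rangle^2\sim\chi^2_N$ is independent of $a_t$. Given all the $a_t$ and $a_t^i$, we have $\bar b_t\sim\mathcal N(0,(1-s_t)I_m)$. The events
$$|a_t|^2\ge m/2,\qquad\chi_t\le2N,\qquad|\bar b_t|^2\ge(1-s_t)m/2$$
are independent, and they hold together with probability at least a universal $c_0>0$. When they do, $s_t\ge m/(7N)$, and the $t$th term of the variance is at least $s_tm/2\ge m^2/(14N)$.

With probability at least $c_0/2$, this happens for at least $c_0T/2$ indices. Apply the Carbery–Wright inequality conditionally on the estimator's information. For a universal $c_1\in(0,1)$ and every estimator, we get
$$\mathbb P\Big(|\log\check Z-\mathcal L_0|\ge2c_1k\sqrt{T/N}\Big)\ge2c_1,\tag{D.1}$$
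where $\log\check Z=-\infty$ if $\check Z\le0$.

Now take $R=\epsilon I$. The data are a randomized function of $x_{1:T}$, so (D.1) still applies. As $\epsilon\to0$, we have $\mathcal L-\mathcal L_0\to0$ in probability, and this limit does not involve the estimator. For a small $\epsilon$ depending only on $(N,T,k)$, therefore,
$$\mathbb P\Big(|\log\check Z-\mathcal L|\ge c_1k\sqrt{T/N}\Big)\ge c_1.$$
Since $|e^x-1|\ge\frac12\min(1,|x|)$, the claim holds on average over the prior, with $c=c_1^2/2$. It thus holds for some choice of $B_{1:T}$. ∎

## Appendix E. Proof of Theorem 4.5

**Lemma E.1.** *If $z\sim f_{n,d}$ and $z'\sim f_{n+1,d}$ are independent, then the vector $b$ in (4.1) has density $f_{n,d}$.*

*Proof.* Let $o=z/|z|$ and $s=|z|^2/(1-|z|^2)$. These are independent, $o\sim\sigma_d$, and $s$ has density proportional to $s^{d/2-1}(1+s)^{-n/2}$. Splitting $b$ into components along and orthogonal to $o$ gives
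$$1-|z'|^2=(1+s)\big[1-|b|^2-s(1-b\cdot o)^2\big],\qquad\Big|\det\frac{\partial z'}{\partial b}\Big|=(1+s)^{(d+1)/2}.$$
In particular $|b|\le1$. The powers of $1+s$ cancel, so the density of $b$ is proportional to
$$\iint s^{d/2-1}\big[1-|b|^2-s(1-b\cdot o)^2\big]^{(n-d-1)/2}ds\,\sigma_d(do)\ \propto\ (1-|b|^2)^{(n-1)/2}\int\frac{\sigma_d(do)}{(1-b\cdot o)^d},$$
where $s$ ranges over the positive values for which the bracket is positive.

The last integral is the volume of $\{x:|x|\le1+b\cdot x\}$ divided by that of the unit ball. This set is an ellipsoid with one semi-axis $(1-|b|^2)^{-1}$ and $d-1$ semi-axes $(1-|b|^2)^{-1/2}$. The integral therefore equals $(1-|b|^2)^{-(d+1)/2}$, which proves the lemma. ∎

*Proof of Theorem 4.5.* After an analysis step, $n=N-1-k>d$, so the move is defined. By Lemma E.1 and (1.1), if $v'$ is uniform then $\beta(v')$ is uniform, conditionally on everything before the move. The move thus leaves the measure $\Gamma_t$ of Appendix A unchanged, and the induction there applies.

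For the bound on $\mathcal I$, note that $N\ge4r_t+4$. Steps 1–4 of Appendix C apply with $N_t=N$, and each move adds one term to the telescoping sum. A move replaces the covariance $SS^\top/n$ by $S\mathsf DS^\top/n$, where
$$\mathsf D=\tfrac n{n+1}(1-|z|^2)(I-zz^\top)\preceq I .$$
For $J\succeq0$, we have $\det(I+\mathsf DJ)=\det\mathsf D\,\det(\mathsf D^{-1}+J)\ge\det\mathsf D\,\det(I+J)$. So the move lowers $\Phi_t$ by at most $-\log\det\mathsf D$. The mean of this quantity is at most
$$\frac dn+\frac{d(d+1)}{n-d-2}\le\frac{2d(d+2)}N .$$
There are $Tk$ moves, and each enters (C.2) with a factor $\frac12$. Adding them to (C.5) proves the claim. ∎
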